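# A Maximum Principle Proof of the Convergence of Optimal Feedback Policies in a Markov Chain Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the upwind Markov chain approximation of a deterministic exit time problem on a bounded domain satisfying cone conditions. The running cost is smooth, positive and quadratic in the control. Dupuis and Szpiro showed by probabilistic methods that the approximate optimal feedback controls converge uniformly on compact subsets of a region of strong regularity, provided that the region meets the boundary in a flat section aligned with the grid. We give a short proof of their theorem, including the convergence up to the boundary, by examining the discrete equation at the maximum point of one auxiliary function. In the interior the argument requires only that the value function be differentiable at the point in question. The controls therefore also converge almost everywhere and in $L^q$, $1\le q<\infty$, on the whole domain.

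## 1 Introduction

This paper gives an elementary proof of the theorem of Dupuis and Szpiro [6] on the convergence of numerically computed optimal feedback controls. The problem is to steer a point out of a bounded domain in $\mathbb R^n$ at least cost. The control is the velocity, and the running cost is smooth, positive and quadratic in the control. The numerical method, taken from [3], belongs to the family of Markov chain approximations described in [11].

Uniform convergence of the approximate value functions $V^h$ to the value function $V^0$ is classical [2, 3]. The controls are harder to treat, since they depend on difference quotients of $V^h$. The theorem of [6] asserts that they converge uniformly on compact subsets of a region of strong regularity. These subsets may touch the boundary of the domain, which is assumed to be flat there and aligned with the grid.

The proof in [6], modeled on work of Fleming [7], is global. It first establishes weak convergence of the optimal trajectories, relaxed controls, exit times and exit locations. It then obtains a relative error bound for $V^h$ by martingale estimates, deduces convergence of the difference quotients at the boundary, and carries this convergence inward along the optimal trajectories.

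Our proof is local and uses none of these steps. We maximize a difference quotient of $V^h$, corrected by a multiple of $V^h$ and a localizing term. We then subtract the dynamic programming equations at the two ends of the maximizing edge, using at one end the optimal control of the other, tilted slightly back along the edge. The tilt produces a multiple of the difference quotient itself, and this gives the required bound. A boundary point is handled by the same argument, after continuing $V^h$ across the boundary.

At an interior point this needs only differentiability of $V^0$ at that point. As a result we also obtain convergence in $L^1$ on the whole domain. Such convergence was observed numerically in [6, Section 6], where it is noted that the theory there does not yield it without further information about the regions of strong regularity.

We are not aware of another proof of the theorem in its original setting. Szpiro and Dupuis [17] went on to construct second order methods on regions of smoothness. Soga [16] used random walks to prove convergence of discrete gradients at points of differentiability, for a Lax–Friedrichs scheme for the Cauchy problem with semiconcave data. Discrete semiconcavity gives another route to estimates on gradients [12]. Inoue et al. [8] follow it to obtain convergence of upwind feedback controls, almost everywhere along a subsequence, on a one dimensional periodic domain. For vanishing viscosity, a local gradient convergence lemma based on feedback diffusions appears in [15, Section 5.5].

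The devices that we combine have familiar sources. Maximizing a derivative together with a multiple of the solution is Bernstein's method, which Krylov [10] developed for difference Bellman equations. Using convexity to mix in a small multiple of a subsolution is the idea of Ishii's comparison proof [9]. Reusing an optimal control at a shifted point is basic to [6, 7]. Tilting it so that the two paths merge is the usual way to prove interior semiconcavity [4], and our Lemma 3.2 expresses this as a coupling of jump processes in the sense of [13].

Sections 2 and 3 describe the control problem and its approximation. Section 4 contains a short proof of the known convergence of the value functions, so that nothing need be quoted from [6]. The main argument is in Section 5, and Section 6 gives two examples that illustrate the hypotheses.

We close the introduction by fixing notation. The Euclidean and $l^1$ norms are $\|\cdot\|$ and $\|\cdot\|_1$, and $\xi^+=\max(\xi,0)$. Let $E=\{\pm e_1,\dots,\pm e_n\}$. For a function $f$ on the grid $h\mathbb Z^n$ and $e\in E$, put
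$$D^h_ef(x)=\frac{f(x+he)-f(x)}{h},\qquad\text{so that}\qquad D^h_ef(x)=-D^h_{-e}f(x+he).\tag{1.1}$$
The forward and backward gradients $D^{h,\pm}f$ have components $\pm D^h_{\pm e_i}f$. For an open set $B$ we write $B^h=B\cap h\mathbb Z^n$.

## 2 Deterministic Control Problem

Let $G\subset\mathbb R^n$ be bounded and open, and let it satisfy uniform interior and exterior cone conditions. In particular, each point of $\partial G$ is a limit of points outside $\overline G$. The running cost is
$$L(x,u)=\tfrac12\big\langle u-b(x),\,a^{-1}(x)(u-b(x))\big\rangle+c(x).$$
Here $a$, $b$ and $c$ are smooth on $\mathbb R^n$, the matrix $a(x)$ is symmetric and positive definite, and $c\ge c_0>0$ on $\overline G$. The value function is
$$V^0(x)=\inf\int_0^\tau L(X(t),\dot X(t))\,dt,$$
where the infimum is over paths with $X(0)=x$ and locally square integrable velocity, and $\tau$ is the exit time from $G$.

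Define $H(x,p)=\min_u[\langle u,p\rangle+L(x,u)]$. Completing the square gives
$$\langle u,p\rangle+L(x,u)=H(x,p)+\tfrac12\big\langle u-\bar u,\,a^{-1}(x)(u-\bar u)\big\rangle,\qquad \bar u=b(x)-a(x)p,\tag{2.1}$$
and $H=\langle b,p\rangle-\frac12\langle p,ap\rangle+c$. The dynamic programming equation (DPE) is
$$H(x,DV(x))=0\ \text{ in }G,\qquad V=0\ \text{ on }\partial G.\tag{2.2}$$
A viscosity solution is a continuous $V$, vanishing on $\partial G$, such that for smooth $\phi$ we have $H(x,D\phi(x))\ge0$ at interior local maxima of $V-\phi$, and $H(x,D\phi(x))\le 0$ at interior local minima. It suffices to test strict extrema.

We quote three standard facts.

1. $V^0$ is a Lipschitz viscosity solution of (2.2) [1, 14].
2. There is no other Lipschitz viscosity solution, since $-H$ is convex in $p$ and $H(x,0)\ge c_0>0$ [9].
3. The equation $H(x,DV^0(x))=0$ holds at every $x\in G$ at which $V^0$ is differentiable [1].

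Wherever $DV^0(x)$ exists we set
$$u^0(x)=b(x)-a(x)DV^0(x).\tag{2.3}$$

A *region of strong regularity* is a relatively open set $Q\subset\overline G$ with the following properties. The optimal path from each point of $Q$ is unique, remains in $Q$, and reaches $\partial G$ nontangentially. In addition, $V^0$ and the optimal feedback control are smooth on $Q$, up to the boundary. That feedback control is then given by (2.3). Of these properties we use only that $V^0$ is $C^2$ on $Q$.

For convergence at the boundary we need the following condition. It is implied by Assumption 2.2 of [6] together with the restriction on $h$ made in Section 3 of that paper.

**Assumption 2.1** *Each point of $Q\cap\partial G$ has a neighborhood in which $\partial G$ is contained in a hyperplane $\Pi=\{x:x_i=\gamma\}$, and $h$ tends to zero through values for which $\gamma\in h\mathbb Z$.*

## 3 Markov Chain Approximations

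Under the control $u$, the approximating chain jumps from $x$ to $x+he$ at rate $\langle u,e\rangle^+/h$, for each $e\in E$. Its generator is
$$\mathcal L^h_uf(x)=\sum_{e\in E}\langle u,e\rangle^+D^h_ef(x).$$
The coefficients are nonnegative and sum to $\|u\|_1$. If $f$ is affine with gradient $p$, then $\mathcal L^h_uf=\langle u,p\rangle$. Put
$$H^h[f](x)=\min_{u\in\mathbb R^n}\big[\mathcal L^h_uf(x)+L(x,u)\big].\tag{3.1}$$
The minimal expected cost $V^h$ up to the exit from $G^h$ is nonnegative and solves the discrete DPE [3, 11]
$$H^h[V^h]=0\ \text{ on }G^h,\qquad V^h=0\ \text{ on }h\mathbb Z^n\setminus G^h.\tag{3.2}$$
We use nothing else about $V^h$. For $x\in G^h$, the optimal feedback control $u^h(x)$ is a minimizer in (3.1) with $f=V^h$. There may be several, and our results hold for any choice.

The first lemma expresses the consistency of the scheme. With $p=0$, it also shows that bounded difference quotients give bounded minimizers.

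**Lemma 3.1** *For each $M<\infty$ there is $C<\infty$ with the following property. Suppose that $\|x\|,\|p\|\le M$ and that $|D^h_ef(x)-\langle p,e\rangle|\le\eta\le M$ for all $e\in E$. Then every minimizer $u$ in (3.1) satisfies*
$$\|u-b(x)+a(x)p\|^2\le C\eta,\qquad\text{and}\qquad |H^h[f](x)-H(x,p)|\le C\eta.$$

**Proof.** The function minimized in (3.1) differs from (2.1) by at most $\eta\|u\|_1$. Comparing a minimizer $u$ with $\bar u$, we get
$$\tfrac12\big\langle u-\bar u,\,a^{-1}(x)(u-\bar u)\big\rangle\le\eta\,(\|u\|_1+\|\bar u\|_1).$$
Thus $u$ is bounded in terms of $M$, and both estimates follow. ∎

The second lemma compares a chain at $x$ with control $u$ to a chain at $x+he$ with control $u-se$. The two can be made to jump in parallel, except that they merge at rate $s/h$.

**Lemma 3.2** *Let $e\in E$, $u\in\mathbb R^n$ and $s\ge0$. Put $\alpha=\min(s,\langle u,e\rangle^+)$ and $w=u-\alpha e$. Then for any grid function $f$, with $g=D^h_ef$,*
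$$\mathcal L^h_wf(x)=\mathcal L^h_uf(x)-\alpha g(x),\tag{3.3}$$
$$s\,g(x)=h\mathcal L^h_wg(x)+\mathcal L^h_uf(x)-\mathcal L^h_{u-se}f(x+he).\tag{3.4}$$

**Proof.** Replacing $u$ by $w$ lowers the coefficient of $D^h_e$ by $\alpha$ and changes no other coefficient. This is (3.3).

Either $\alpha=s$ or $\langle w,e\rangle\le0$. In both cases, replacing $w$ by $u-se$ raises the coefficient of $D^h_{-e}$ by $s-\alpha$ and changes no other. By (1.1),
$$\mathcal L^h_{u-se}f(x+he)=\mathcal L^h_wf(x+he)-(s-\alpha)g(x).$$
Since $\mathcal L^h_wf(x+he)=\mathcal L^h_wf(x)+h\mathcal L^h_wg(x)$, this and (3.3) give (3.4). ∎

## 4 Preliminary Convergence Results

The following result is known [3]. We include the standard argument for monotone schemes [2, 5].

**Lemma 4.1** *The quotients $D^h_eV^h(x)$ are bounded uniformly in $h$, $e\in E$ and $x\in h\mathbb Z^n$. Furthermore, $\max_{G^h}|V^h-V^0|\to0$ as $h\to0$.*

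**Proof.** For $x\in G^h$, the control $u=e$ in (3.2) gives $D^h_eV^h(x)\ge-L(x,e)$. At all other grid points $D^h_eV^h(x)\ge0$. So the quotients are bounded below, and by (1.1) they are bounded above.

The multilinear interpolants of the $V^h$ are therefore uniformly Lipschitz. Any sequence of them with $h\to0$ has a subsequence converging uniformly to a Lipschitz function $V$. This limit vanishes outside $\overline G$, and hence on $\partial G$.

Suppose that $\phi$ is smooth and that $V-\phi$ has a strict local maximum at $x\in G$. Then there are grid points $x^h\to x$ at which $D^h_eV^h\le D^h_e\phi$ for all $e$. By Lemma 3.1,
$$0=H^h[V^h](x^h)\le H^h[\phi](x^h)\to H(x,D\phi(x)).$$
At a strict local minimum the inequalities are reversed. Thus $V$ is a viscosity solution of (2.2), and $V=V^0$. ∎

## 5 Convergence of the Feedback Controls

The results of the paper are Theorem 5.3 and its two corollaries. They rest on the next lemma, which turns uniform convergence into convergence of difference quotients. At interior points it will be applied with $W^h=V^h$ and $\rho=0$. The extra generality is for use at the boundary.

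**Lemma 5.1** *Let $B$ be an open ball with center $x^0$, and let $\rho$ be Lipschitz on $B$. Let $W:B\to\mathbb R$ be differentiable at $x^0$, and suppose that $p=DW(x^0)$ satisfies $H(x^0,p)=\rho(x^0)$. Let $W^h$ be grid functions such that $\max_{B^h}|W^h-W|\to0$ and, for some $M<\infty$ and all small $h$,*
$$|D^h_eW^h(x)|\le M,\qquad |H^h[W^h](x)-\rho(x)|\le Mh\qquad(x\in B^h,\ e\in E).\tag{5.1}$$
*If $x^h\in B^h$ and $x^h\to x^0$, then $D^h_eW^h(x^h)\to\langle p,e\rangle$ for each $e\in E$.*

**Proof.** It suffices to prove $\limsup_{h\to 0} D^h_eW^h(x^h)\le\langle p,e\rangle$. Indeed, by (1.1), the same bound for $-e$ and the points $x^h+he$ gives the opposite inequality.

We first subtract the tangent plane. Put
$$f(x)=W^h(x)-W(x^0)-\langle p,x-x^0\rangle,\qquad \ell(x,u)=L(x,u)+\langle u,p\rangle-\rho(x),$$
and let $g=D^h_ef=D^h_eW^h-\langle p,e\rangle$. Enlarge $M$ so that it also bounds the difference quotients of $f$ on $B^h$. Our hypotheses give
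$$\Big|\min_u\big[\mathcal L^h_uf(x)+\ell(x,u)\big]\Big|\le Mh\ \text{ on }B^h,\qquad \ell(x^0,\cdot)\ge0.\tag{5.2}$$
The minimizers in (5.2) are those of $H^h[W^h](x)$, so they are uniformly bounded by Lemma 3.1. For bounded $u$, the function $\ell$ is Lipschitz in $x$.

Fix $t\in(0,1)$. By differentiability there is $r\in(0,t^2]$ such that the ball of radius $2r$ about $x^0$ lies in $B$, and such that $W$ is within $t^4r/2$ of its tangent plane on that ball. For small $h$, the set $A=\{y\in h\mathbb Z^n:\|y-x^h\|\le r\}$ lies in that ball, and
$$|f|\le t^4r\quad\text{on }A.$$
Put $\theta=h/(t^2r)$, and take $h$ so small that $\theta\le t/2$. Then $h\le r/2$ and $h\le\theta t^2$. Below, $C$ denotes constants that do not depend on $t$, $r$ or $h$.

**Choice of a point.** Let $x$ be a maximum point on $A$ of
$$\Phi(y)=g(y)-\frac{f(y)}{t^2r}-N\,\frac{\|y-x^h\|}{r},\qquad N=4M+4.$$
From $\Phi(x)\ge\Phi(x^h)$ we obtain
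$$g(x^h)+N\,\frac{\|x-x^h\|}{r}\le g(x)+2t^2.\tag{5.3}$$
Since $|g|\le M$, this forces $\|x-x^h\|\le r/2$. Hence every neighbor $x+he'$, $e'\in E$, belongs to $A$. The inequality $\Phi(x+he')\le\Phi(x)$ then gives
$$hD^h_{e'}g(x)\le\theta D^h_{e'}f(x)+N\theta t^2.$$
Multiplying by $\langle w,e'\rangle^+$ and summing over $e'$, we find that for every $w\in\mathbb R^n$,
$$h\mathcal L^h_wg(x)\le\theta\mathcal L^h_wf(x)+N\theta t^2\|w\|_1.\tag{5.4}$$

**Estimate at that point.** Let $u$ be a minimizer in (5.2) at $x$. Take $s=\theta t$, and let $\alpha$ and $w$ be as in Lemma 3.2. Then
$$\begin{aligned}
\theta t\,g(x)&=h\mathcal L^h_wg(x)+\mathcal L^h_uf(x)-\mathcal L^h_{u-se}f(x+he)\\
&\le(1+\theta)\mathcal L^h_uf(x)-\mathcal L^h_{u-se}f(x+he)+C\theta t^2\\
&\le\ell(x,u-\theta te)-(1+\theta)\ell(x,u)+C\theta t^2\\
&\le-\theta\,\ell(x,u+te)+C\theta t^2\\
&\le C\theta t^2.
\end{aligned}$$
The first line is (3.4). The second follows from (5.4) and (3.3), since $w$ is bounded and $|\alpha g(x)|\le Ms\le Mt^2$. For the third we use $h\le\theta t^2$ and two consequences of (5.2):
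$$\mathcal L^h_uf(x)\le-\ell(x,u)+Mh,$$
$$-\mathcal L^h_{u-se}f(x+he)\le\ell(x+he,u-se)+Mh\le\ell(x,u-se)+Ch.$$
The fourth holds because $\ell$ is quadratic in the control, so that
$$\ell(x,u-\theta te)+\theta\,\ell(x,u+te)-(1+\theta)\ell(x,u)=\tfrac12\theta(1+\theta)t^2\langle e,a^{-1}(x)e\rangle.$$
The fifth uses $\ell(x^0,u+te)\ge0$ and $\|x-x^0\|\le2r\le2t^2$.

Thus $g(x)\le Ct$, and (5.3) gives $g(x^h)\le Ct+2t^2$ for all small $h$. Since $t\in(0,1)$ was arbitrary, the lemma follows. ∎

We next show that a flat boundary point can be treated as an interior point. The reason is that the continuation of $V^0$ beyond the boundary continues $V^h$ as well, with an error of order $h$ in the equation.

**Lemma 5.2** *Let $Q$ be a region of strong regularity satisfying Assumption 2.1, and let $x^0\in Q\cap\partial G$. Then there are $B$, $\rho$, $W$ and $W^h$ satisfying the hypotheses of Lemma 5.1, with $W=V^0$ on $B\cap\overline G$ and $W^h=V^h$ on $B^h\cap\overline G$.*

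**Proof.** Take an open ball $B'$ with center $x^0$ such that $B'\cap\overline G\subset Q$ and $B'\cap\partial G\subset\Pi$. Each of the two open half balls cut out by $\Pi$ lies either in $G$ or outside $\overline G$. By the exterior cone condition there is one of each kind. Let $\nu\in E$ be the normal to $\Pi$ that points into $G$.

Shrinking $B'$ if necessary, choose $W\in C^2(\mathbb R^n)$ equal to $V^0$ on $B'\cap\overline G$. Let $B$ be the concentric ball of half the radius, and set
$$\rho(x)=H(x,DW(x)),\qquad W^h=\begin{cases}V^h&\text{on }G^h,\\ W&\text{on }h\mathbb Z^n\setminus G^h.\end{cases}$$
The function $\rho$ is Lipschitz on $B$, and it vanishes on $B\cap\overline G$ by (2.2).

Both $V^h$ and $W$ vanish on $\Pi\cap B'$. So within $B'$ we have $W^h=V^h$ on one closed side of $\Pi$ and $W^h=W$ on the other. Because $\Pi$ is aligned with the grid, every grid edge lies on one closed side. The uniform convergence and the first bound in (5.1) now follow from Lemma 4.1.

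For $x\in B^h\cap G$ we have $H^h[W^h](x)=H^h[V^h](x)=0=\rho(x)$. For $x\in B^h\setminus G$, Taylor's theorem and Lemma 3.1 give $|H^h[W](x)-\rho(x)|\le Ch$. It therefore remains to check that $H^h[W^h](x)=H^h[W](x)$ at these points.

This is clear unless $x\in\Pi$. In that case, the only neighbor of $x$ at which $W^h$ and $W$ can differ is $x+h\nu$. If $\langle u,\nu\rangle\le0$, then $\mathcal L^h_uW^h(x)=\mathcal L^h_uW(x)$. If $\langle u,\nu\rangle>0$, then both of these quantities are nonnegative, because both functions vanish on $\Pi$ and are nonnegative at $x+h\nu$. Such a control gives a value of at least $c_0$ in both minimizations. Since $H^h[W](x)\le Ch<c_0$ for small $h$, the two minima agree. ∎

**Theorem 5.3** *Let $x^h\in G^h$ and $x^h\to x^0$ as $h\to0$. Suppose that either*

**(i)** *$x^0\in G$ and $V^0$ is differentiable at $x^0$, or*

**(ii)** *$x^0\in Q\cap\partial G$, where $Q$ is a region of strong regularity satisfying Assumption 2.1.*

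*Then*
$$D^{h,\pm}V^h(x^h)\to DV^0(x^0)\qquad\text{and}\qquad u^h(x^h)\to u^0(x^0).$$

**Proof.** In case (i), Lemma 4.1 allows us to apply Lemma 5.1 on a ball $B\subset G$, with $W^h=V^h$, $W=V^0$ and $\rho=0$. In case (ii), we apply it to the functions of Lemma 5.2, noting that $x^h$ and its neighbors lie in $B\cap\overline G$ for small $h$. In both cases $D^h_eV^h(x^h)\to\langle p,e\rangle$ for all $e\in E$, where $p=DV^0(x^0)$. This is the first assertion.

Lemma 3.1 now gives $u^h(x^h)-b(x^h)+a(x^h)p\to0$. By (2.3), this is the second assertion. ∎

**Corollary 5.4** *Let $Q$ be a region of strong regularity satisfying Assumption 2.1, and let $K\subset Q$ be compact. Then $\|u^h(x)-u^0(x)\|\to0$ as $h\to0$, uniformly over $x\in K\cap G^h$.*

**Proof.** Otherwise there are $\varepsilon>0$, a sequence $h\to0$, and points $x^h\in K\cap G^h$ converging to some $x^0\in K$, with $\|u^h(x^h)-u^0(x^h)\|\ge\varepsilon$. Theorem 5.3 applies at every point of $Q$, and $u^0$ is continuous on $Q$. So both terms tend to $u^0(x^0)$, a contradiction. ∎

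Theorem 5.5 and Corollary 5.6 of [6] concern a set $B_0$ with $\overline{B_0}\subset Q$. They are obtained from Theorem 5.3 with $x^0\in\overline{B_0}$ and from Corollary 5.4 with $K=\overline{B_0}$.

For the last result, extend $u^h$ to $G$ by using its value at the nearest point of $G^h$, with ties broken lexicographically. Assumption 2.1 is not needed.

**Corollary 5.5** *As $h\to0$, $u^h\to u^0$ almost everywhere in $G$ and in $L^q(G)$ for every $1\le q<\infty$.*

**Proof.** By Rademacher's theorem, case (i) of Theorem 5.3 applies at almost every point of $G$. The controls are uniformly bounded by Lemmas 3.1 and 4.1, so the bounded convergence theorem completes the proof. ∎

## 6 Examples

The two examples below can be checked by hand. In both, $n=2$ and $L(x,u)=\frac12\|u\|^2+\frac12$, so that $V^0$ is the distance to $\partial G$.

**Example 1:** Let $G=(-1,1)^2$. Up to a rescaling of the control, this is the escape time problem computed in [6]. Theorem 5.3 gives convergence of the controls at every point of $G$ off the diagonals, and Corollary 5.5 gives convergence in $L^1(G)$.

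At the origin, where $V^0$ is not differentiable, the controls need not converge. By symmetry, if $u$ is a minimizer there then so is $-u$. If $M$ bounds the difference quotients of $V^h$, then (3.2) gives $M\|u\|_1\ge\frac12$. Thus a choice of minimizers can be made that has no limit.

**Example 2:** Let $G$ be a triangle that coincides with $\{x_1+2x_2>0\}$ near the origin. The intersection of $\overline G$ with a small open disc about the origin is a region of strong regularity, on which $u^0=-(1,2)/\sqrt5$.

Take $x^h=(h,0)$ and put $v=V^h(x^h)/h$. We have $V^h>0$ on $G^h$, since a zero would give $H^h[V^h]\ge\frac12$ at that point. The neighbors $(0,0)$ and $(h,-h)$ of $x^h$ are not in $G$, while the other two are. Hence, for $i=1,2$,
$$D^h_{-e_i}V^h(x^h)=-v<0,\qquad D^h_{e_i}V^h(x^h)>-v.$$
The minimization in (3.1) separates by coordinates. Its unique solution is $u=(-v,-v)$, with value $\frac12-v^2$. By (3.2), $u^h(x^h)=-(1,1)/\sqrt2$ for all small $h$, which differs from $u^0(0)$. So Assumption 2.1 cannot be omitted from case (ii) of Theorem 5.3, although by case (i) the controls converge at every interior point of this region.

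## References

[1] M. Bardi and I. Capuzzo-Dolcetta, *Optimal Control and Viscosity Solutions of Hamilton–Jacobi–Bellman Equations*, Birkhäuser, Boston, 1997.

[2] G. Barles and P. E. Souganidis, *Convergence of approximation schemes for fully nonlinear second order equations*, Asymptotic Analysis, 4 (1991), pp. 271–283.

[3] M. Boué and P. Dupuis, *Markov chain approximations for deterministic control problems with affine dynamics and quadratic cost in the control*, SIAM Journal on Numerical Analysis, 36 (1999), pp. 667–695.

[4] P. Cannarsa and C. Sinestrari, *Semiconcave Functions, Hamilton–Jacobi Equations, and Optimal Control*, Birkhäuser, Boston, 2004.

[5] M. G. Crandall and P.-L. Lions, *Two approximations of solutions of Hamilton–Jacobi equations*, Mathematics of Computation, 43 (1984), pp. 1–19.

[6] P. Dupuis and A. Szpiro, *Convergence of the optimal feedback policies in a numerical method for a class of deterministic optimal control problems*, SIAM Journal on Control and Optimization, 40 (2001), pp. 393–420. Statement numbers refer to the Brown University version of September 24, 1998.

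[7] W. H. Fleming, *Stochastic control for small noise intensities*, SIAM Journal on Control, 9 (1971), pp. 473–517.

[8] D. Inoue, N. Hamamuki, Y. Ito, T. Kashiwabara, N. Saito and H. Yoshida, *Convergence analysis of an upwind finite-difference scheme for Hamilton–Jacobi–Bellman equations*, arXiv:2301.06415.

[9] H. Ishii, *A simple, direct proof of uniqueness for solutions of the Hamilton–Jacobi equations of eikonal type*, Proceedings of the American Mathematical Society, 100 (1987), pp. 247–251.

[10] N. V. Krylov, *A priori estimates of smoothness of solutions to difference Bellman equations with linear and quasilinear operators*, arXiv:math/0611112.

[11] H. J. Kushner and P. Dupuis, *Numerical Methods for Stochastic Control Problems in Continuous Time*, Springer-Verlag, New York, 1992.

[12] C.-T. Lin and E. Tadmor, *$L^1$-stability and error estimates for approximate Hamilton–Jacobi solutions*, Numerische Mathematik, 87 (2001), pp. 701–735.

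[13] T. Lindvall, *Lectures on the Coupling Method*, John Wiley & Sons, New York, 1992.

[14] P.-L. Lions, *Generalized Solutions of Hamilton–Jacobi Equations*, Pitman, Boston, 1982.

[15] S. E. Nikitin, *Boundary gradient asymptotics for superquadratic viscous Hamilton–Jacobi equations via optimal control*, arXiv:2611.27484.

[16] K. Soga, *Stochastic and variational approach to finite difference approximation of Hamilton–Jacobi equations*, arXiv:1803.08593.

[17] A. Szpiro and P. Dupuis, *Second order numerical methods for first order Hamilton–Jacobi equations*, SIAM Journal on Numerical Analysis, 40 (2002), pp. 1136–1183.
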